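\documentclass[11pt]{article}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{times, amsmath, amssymb, amsthm, enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ts}{\theta^\star}
\newcommand{\tb}{\bar\theta_n}
\newcommand{\ind}[1]{\mathbf 1_{#1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact invariant law and fast rates for rounded constant step-size SGD in logistic regression and Elo rating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
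\maketitle

\begin{abstract}
We study constant step-size stochastic gradient descent (SGD) in the logistic model, which includes the Elo rating system. The invariant distribution of SGD is biased, and the known $O(1/n)$ guarantees for one-pass methods with linear memory involve the least eigenvalue of the Hessian or constants that can be exponential in the norm of the parameter $\ts$. We remove both dependencies in the well-specified model. A random rounding of each step turns the iteration into a reversible Markov chain that leaves $\cN(\ts,\gamma I_d)$ invariant, for all features and every step-size $\gamma$. For any feature distribution in a ball of radius $R$, the average of $n$ iterates has excess risk $O\big((d+R^2\|\ts\|^2\log n)/n\big)$ with a universal constant. Without rounding, small constant step-sizes cannot beat $n^{-2/3}$, even for $d=1$. We also prove high-confidence and dimension-free versions. For pairwise comparisons, this gives a variant of Elo that needs no cap on any schedule and whose prediction error is of order $(d/n)\log n$ on every comparison graph, for bounded skills.
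\end{abstract}

\section{Introduction}

Given a feature vector $X\in\R^d$ with $\|X\|\le R$ and a label $Y\in\{-1,1\}$, logistic regression is the problem
\begin{equation}\label{eq:problem}
\min_{\theta\in\R^d}\ \cL(\theta):=\E\log\big(1+e^{-Y\langle X,\theta\rangle}\big).
\end{equation}
Write $\ts$ for a minimizer, $B=\|\ts\|$ and $\sigma(u)=1/(1+e^{-u})$. When the samples $(X_t,Y_t)$ arrive in a stream, the usual method is SGD,
\begin{equation}\label{eq:sgd}
\theta_t=\theta_{t-1}+\gamma\,\sigma\big(-Y_t\langle X_t,\theta_{t-1}\rangle\big)\,Y_tX_t .
\end{equation}
If each $X_t$ is a difference of two basis vectors, then~\eqref{eq:sgd} is the Elo rating system.

For least-squares with unit noise variance, Bach and Moulines~\cite{BM13} proved that averaged SGD with a constant step-size of order $R^{-2}$ has excess risk
\begin{equation}\label{eq:target}
O\Big(\frac{d+B^2R^2}{n}\Big),
\end{equation}
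however ill-conditioned the design is. The proof uses the linearity of the gradient, which centers the invariant distribution of the iterates at $\ts$. For the logistic loss, this distribution has a bias of order $\gamma$ that averaging does not remove. The existing remedies either introduce constants that depend on the curvature and the design, or need at least $d^2$ memory, or store the data. To our knowledge, the following question has remained open.
\begin{quote}
\emph{Can a one-pass method with $O(d)$ memory and $O(d)$ time per sample achieve a bound like~\eqref{eq:target} in the logistic model, for every bounded design?}
\end{quote}

We give a positive answer, up to one logarithm on the term $B^2R^2$. The method, which we call \emph{rounded SGD}, takes either a full step or no step. With independent uniform variables $\xi_t$ on $[0,1]$, it reads
\begin{equation}\label{eq:rounded}
\theta_t=\begin{cases}
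\theta_{t-1}+\gamma Y_tX_t&\text{if }\ \xi_t\le\sigma\big(-Y_t\langle X_t,\theta_{t-1}\rangle-\tfrac\gamma2\|X_t\|^2\big),\\
\theta_{t-1}&\text{otherwise.}
\end{cases}
\end{equation}
The probability of moving is the coefficient in~\eqref{eq:sgd}, evaluated at the midpoint of the move. We start from $\theta_0\sim\cN(0,\gamma I_d)$ and return $\tb=\frac1n\sum_{t=0}^{n-1}\theta_t$. There is no projection, and $B$ need not be known.

\subsection{Main contributions}
Assuming that the labels follow the logistic model, we obtain the following non-asymptotic results.
\begin{itemize}
\item Iteration~\eqref{eq:rounded} is reversible with respect to $\cN(\ts,\gamma I_d)$. As a consequence, all iterates satisfy dimension-free Gaussian deviation bounds that involve no curvature constant (Theorem~\ref{thm:invariant}).
\item Our main result bounds the excess risk of $\tb$ by $O\big((d+B^2R^2\log n)/n\big)$ for every bounded design. It has a high-confidence version, and $d$ can be replaced by an effective dimension (Theorem~\ref{thm:risk} and Corollary~\ref{cor:rate}). We also bound the error in each direction in terms of the inverse Fisher information (Theorem~\ref{thm:direction}).
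\item The average of~\eqref{eq:sgd} does not share this guarantee. Its worst-case excess risk is at least of order $n^{-2/3}$ for every small constant step-size, even one tuned to $n$ (Proposition~\ref{prop:lower}).
\item For rating $d$ players, the rounded rule needs no cap on any schedule. Its squared estimation error scales as $d/(\lambda n)$, where $\lambda\le4/d$ is the spectral gap of the comparison graph. The bound of~\cite{OZ24} for capped Elo scales as $1/(\lambda^2n)$ (Section~\ref{sec:applis}).
\end{itemize}

\subsection{Related works}

\paragraph{SGD as a Markov chain.} Dieuleveut, Durmus and Bach~\cite{DDB20} expand the bias of the invariant distribution in $\gamma$ and cancel its first term by extrapolation. Babichev and Bach~\cite{BB18} reduce its effect in exponential families by averaging predictions. Gaussian approximations for small $\gamma$ are quantified in~\cite{W26}. For $\mu$-strongly convex objectives with sub-Gaussian noise, Merad and Ga\"iffas~\cite{MG25} show that the invariant distribution is sub-Gaussian at scale $\sqrt{\gamma/\mu}$. When the gradient is linear, they bound the deviations of the average by treating the stationary chain first and then changing the initial measure. We use these two stages as well, with different estimates since no uniform contraction is available here.

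\paragraph{Fast rates for logistic regression.} Among one-pass methods with linear memory, the $O(1/n)$ guarantees of Bach~\cite{B14} and Frostig et al.~\cite{FGKS15} depend on the conditioning of the problem. The result closest to ours is the two-stage online Newton procedure of~\cite{BM13}. Its bound is of order $\kappa^{3/2}\rho^3(1+BR)^4d/n$, where $\kappa$ is a kurtosis constant and $\rho$ satisfies $\E XX^\top\preceq\rho\nabla^2\cL(\ts)$. The constant $\rho$ can be of order $e^{BR}$, and $\kappa$ is unbounded over designs in a ball. These works allow misspecification, which we do not. Without a model assumption, Hazan, Koren and Levy~\cite{HKL14} rule out $O(1/n)$ bounds polynomial in $BR$ for proper methods.

Improper methods avoid that lower bound at a higher computational cost~\cite{F18,JGR20,MoG22}. The algorithm of~\cite{JGR20} maintains a $d\times d$ matrix. The estimator of~\cite{MoG22} attains~\eqref{eq:target} by solving two regularized problems on the full sample for each prediction. Batch likelihood estimators are analyzed in~\cite{MOBR19,CLM24}.

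\paragraph{Rating systems.} Elo is studied as a Markov chain in~\cite{A17,CT24,OZ24}. The error bounds on general graphs of Olesker-Taylor and Zanetti~\cite{OZ24} concern a version projected onto a box after every game. The Urnings system of Bolsinova et al.~\cite{U22} replaces Elo's expected score by a simulated outcome, so that the invariant law is an explicit conditioned product of binomials. Iteration~\eqref{eq:rounded} is a Gaussian counterpart of that construction for arbitrary features, with an acceptance probability of Barker's form~\cite{Ba65}. We claim no novelty for this principle. Our contribution is the finite-sample theory that it makes possible.

\subsection{Paper organization}
The assumptions are in Section~\ref{sec:setting} and the invariant distribution is identified in Section~\ref{sec:invariant}. Section~\ref{sec:trajectory} contains two estimates on the trajectory, from which Section~\ref{sec:bounds} derives the risk bounds. Section~\ref{sec:applis} treats ratings. All proofs are in the appendix.

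\section{Setting and notations}\label{sec:setting}

The letters $c,C$ denote positive universal constants that may change from line to line. We write $a\wedge b=\min(a,b)$, $a_+=\max(a,0)$ and $\Phi$ for the standard normal distribution function. The variables $\theta_0$ and $(\xi_t)$ are independent of each other and of the data. Unless stated otherwise, $(\theta_t)$ follows~\eqref{eq:rounded} from $\theta_0\sim\cN(0,\gamma I_d)$.

\begin{assumption}\label{asm:model}
Conditionally on the sequence of features, the labels are independent and $Y_t=1$ with probability $\sigma(\langle X_t,\ts\rangle)$.
\end{assumption}

The results on averages need a second assumption.

\begin{assumption}\label{asm:design}
The features are i.i.d.\ copies of a vector $X$ with $\|X\|\le R$, and $\gamma R^2\le1$.
\end{assumption}

For a feature $x$, we set
\[
p_x=\sigma(\langle x,\ts\rangle),\qquad w_x=p_x(1-p_x),\qquad s_x=\gamma\|x\|^2,\qquad v_x(\theta)=\langle x,\theta-\ts\rangle .
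\]
Thus $v_x(\theta)$ is the error on the logit of $x$. The symbol $\E_X$ integrates over a fresh feature with everything else fixed. For functions of the feature, let $\langle g,g'\rangle_w=\E_X[w_Xg(X)g'(X)]$, with norm $\|g\|_w$. The Fisher information is $H=\E_X[w_XXX^\top]$, with eigenvalues $\lambda_1,\dots,\lambda_d$ and pseudo-inverse $H^+$. Our bounds involve
\begin{equation}\label{eq:params}
d_n=\sum_{i=1}^d 1\wedge(\gamma n\lambda_i)\le d,\qquad \Lambda=1+BR,\qquad \varepsilon=\exp\Big(-\frac1{2\gamma R^2}\Big).
\end{equation}

\section{Markov Chain and Invariant Distribution}\label{sec:invariant}

Given $X_t=x\neq0$, a step of~\eqref{eq:rounded} follows the kernel $P_x$ defined by
\begin{equation}\label{eq:kernel}
P_x(\theta,\theta+\gamma x)=p_x\,\sigma\big(-\langle x,\theta\rangle-\tfrac{s_x}2\big),\qquad
P_x(\theta,\theta-\gamma x)=(1-p_x)\,\sigma\big(\langle x,\theta\rangle-\tfrac{s_x}2\big),
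\end{equation}
with the remaining mass at $\theta$. The kernel $P_0$ is the identity. Under Assumption~\ref{asm:design}, the iterates form a Markov chain with kernel $P=\E_XP_X$.

\begin{theorem}\label{thm:invariant}
Under Assumption~\ref{asm:model}, the following holds for every $\gamma>0$.
\begin{enumerate}[label=\textup(\alph*\textup)]
\item Each $P_x$ is reversible with respect to $\pi_\gamma=\cN(\ts,\gamma I_d)$.
\item Let $f:\R^d\to\R$ be $1$-Lipschitz with median $m_f$ under $\pi_\gamma$. For all $t\ge0$ and $r\ge0$,
\[
\Proba\big(f(\theta_t)>m_f+B+r\big)\le\tfrac12e^{-r^2/(2\gamma)} .
\]
\end{enumerate}
\end{theorem}

See Section~\ref{sec:prf_invariant} for the proof. The unknown parameter enters the ratio of forward and backward probabilities only through $p_x/(1-p_x)=e^{\langle x,\ts\rangle}$. It enters the ratio of the Gaussian densities at $\theta+\gamma x$ and $\theta$ through the same factor. This is why detailed balance can hold for all $\ts$ at once.

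Theorem~\ref{thm:invariant} gives no rate of convergence, and none holds uniformly over designs. The chain may mix arbitrarily slowly. If the features lie in a lattice, it is not even ergodic. The next section therefore bounds time averages without using a mixing time.

\section{Concentration Along the Trajectory}\label{sec:trajectory}

We split each logit error into a bounded part and an excursion. Let $\psi(v)$ be the projection of $v$ onto $[-4,4]$. For a function $g$ of the feature, define
\[
S_n(g)=\frac1n\sum_{t=0}^{n-1}\E_X\big[w_X\,g(X)\,\psi(v_X(\theta_t))\big].
\]
We write $\E_{\pi_\gamma}$ for the expectation when $\theta_0\sim\pi_\gamma$.

\begin{proposition}\label{prop:bulk}
Under Assumptions~\ref{asm:model} and~\ref{asm:design}, every $g$ with $\|g\|_w<\infty$ satisfies
\[
\log\E_{\pi_\gamma}\exp\big(nS_n(g)\big)\le n\big(64\|g\|_w^2+C\varepsilon\|g\|_w\big).
\]
\end{proposition}

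The proof, in Section~\ref{sec:prf_bulk}, uses the classical bound on Feynman--Kac operators by Dirichlet forms (see~\cite{GLWY09}). Both the observable and the Dirichlet form of $P$ are averages over $x$, and all the kernels $P_x$ share the same reversible measure. It therefore suffices to compare the two for one feature at a time. This is a one-dimensional problem, in which the conditioning of the design plays no role.

We turn to the excursions. For $v\ne0$, let $r_x(v)$ be the probability that $P_x$ moves the error $v$ in the direction of zero:
\begin{equation}\label{eq:inward}
r_x(v)=\begin{cases}(1-p_x)\,\sigma\big(\langle x,\ts\rangle+v-s_x/2\big)&\text{if }v>0,\\ p_x\,\sigma\big(-\langle x,\ts\rangle-v-s_x/2\big)&\text{if }v<0.\end{cases}
\end{equation}
Writing $v=v_x(\theta)$, define
\[
W_x(\theta)=r_x(v)\,(|v|\wedge\Lambda)\,\ind{|v|>4},\qquad J_x(\theta)=(|v|-\Lambda)_+,
\]
and the time averages
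\[
F_n=\frac1n\sum_{t=0}^{n-1}\E_XW_X(\theta_t),\qquad G_n=\frac1n\sum_{t=0}^{n-1}\E_X\big[J_X(\theta_t)+J_X(\theta_t)^2\big].
\]

\begin{proposition}\label{prop:excursions}
Under Assumptions~\ref{asm:model} and~\ref{asm:design}, we have $\E G_n\le3\varepsilon$ and
\[
\log\E\exp\Big(\frac{nF_n}{256\Lambda}\Big)\le\frac1\Lambda\Big(\frac{B^2}{4\gamma}+2n\varepsilon\Big).
\]
\end{proposition}

This is established in Section~\ref{sec:prf_excursions}. The excess loss of an error $v$ is at most $2|v|r_x(v)$ (Lemma~\ref{lem:loss}). Hence, up to the term in $\varepsilon$, the expected loss accumulated during all excursions is of order $B^2/\gamma$, the initial relative entropy with respect to $\pi_\gamma$. The chain may return very slowly from a flat region of the loss, but it then pays proportionally little per step. This is how the factor $e^{BR}$ is avoided.

\section{Confidence bounds}\label{sec:bounds}

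\subsection{Excess risk of the average}

We can now state the main result.

\begin{theorem}\label{thm:risk}
Under Assumptions~\ref{asm:model} and~\ref{asm:design}, for every $n\ge1$,
\[
\E\cL(\tb)-\cL(\ts)\le C\Big(\frac{1+d_n+B^2/\gamma}{n}+\varepsilon\Big).
\]
Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\cL(\tb)-\cL(\ts)\le C\Big(\frac{d_n+B^2/\gamma+\Lambda\log(2/\delta)}{n}+\frac\varepsilon\delta\Big).
\]
\end{theorem}

The proof occupies Section~\ref{sec:prf_risk}. Choosing $\gamma$ so that $\varepsilon=1/n$ or $\varepsilon=\delta/n$, and using $BR\le1+B^2R^2$, answers the question of the introduction.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:risk}, let $n\ge2$.
\begin{enumerate}[label=\textup(\alph*\textup)]
\item If $\gamma=1/(2R^2\log n)$, then
\[
\E\cL(\tb)-\cL(\ts)\le C\,\frac{d+B^2R^2\log n}{n}.
\]
\item If $\gamma=1/(2R^2\log(n/\delta))$, then with probability at least $1-\delta$,
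\[
\cL(\tb)-\cL(\ts)\le C\,\frac{d+\log(1/\delta)+B^2R^2\log(n/\delta)}{n}.
\]
\end{enumerate}
\end{corollary}

The term $d/n$ matches, up to a constant, the asymptotic excess risk $d/(2n)$ of the maximum likelihood estimator when $H$ is invertible. Theorem~\ref{thm:risk} is also informative for $d>n$. For example, suppose that $B,R\le1$ and $\lambda_i\le i^{-a}$ with $a>1$. Then $\gamma=n^{-1/(a+1)}$ gives the rate $n^{-a/(a+1)}$ with a constant depending only on $a$, as is familiar from least-squares~\cite{DB16}.

A small residual term cannot be avoided at fixed $\gamma$. If $d=1$ and $X\equiv1$, the chain stays in $\theta_0+\gamma\Z$ and $\tb$ converges to the mean of a discrete Gaussian. By~\eqref{eq:poisson} below, the distance from this mean to $\ts$ is $O(e^{-2\pi^2/\gamma})$, and it is nonzero for almost every $\theta_0$.

\subsection{Error in a fixed direction}

For a single linear functional, the dimension disappears from the bound.

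\begin{theorem}\label{thm:direction}
Under Assumptions~\ref{asm:model} and~\ref{asm:design}, let $a$ belong to the range of $H$ and let $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\langle a,\tb-\ts\rangle^2\le C\Lambda^2\,a^\top H^+a\,\Big(\frac{B^2/\gamma+\log(2/\delta)}{n}+\frac\varepsilon\delta\Big).
\]
\end{theorem}

We prove this in Section~\ref{sec:prf_direction}. The quantity $a^\top H^+a/n$ is the Cram\'er--Rao variance. The statement holds for every $n$, with no burn-in depending on the spectrum of $H$.

\subsection{Comparison with the unrounded iteration}

For~\eqref{eq:sgd}, no small constant step-size makes both the bias and the initial condition negligible.

\begin{proposition}\label{prop:lower}
There are universal constants $c,\gamma_0>0$ with the following property. For all $n\ge1$ and $0<\gamma\le\gamma_0$, there is $a\in(0,1]$ such that, in the model with $d=1$, $X\equiv a$ and $\ts=1$, iteration~\eqref{eq:sgd} started at $0$ satisfies
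\[
\E\cL(\tb)-\cL(\ts)\ge c\,n^{-2/3}.
\]
\end{proposition}

The proof is in Section~\ref{sec:prf_lower}. On the same instances, Corollary~\ref{cor:rate} with $R=1$ gives $C(\log n)/n$.

\section{Application to rating systems}\label{sec:applis}

Consider $d$ players with skills $\ts$, and let $X_t=e_i-e_j$ when $i$ meets $j$. Assumption~\ref{asm:model} is then the Bradley--Terry--Luce model, and~\eqref{eq:rounded} becomes the following zero-sum rule:
\begin{quote}
the winner takes $\gamma$ points from the loser with probability $\sigma(\theta_{\rm loser}-\theta_{\rm winner}-\gamma)$.
\end{quote}
The expected transfer equals Elo's up to $O(\gamma^2)$. The analysis of Elo in~\cite{OZ24} caps the ratings, and the boundedness of uncapped ratings is supported there only by experiments. For the rounded rule, it holds with no condition on who plays whom.

\begin{proposition}\label{prop:cap}
Fix any sequence of pairs, any deterministic $\theta_0$ and $\gamma\le1$. Under Assumption~\ref{asm:model}, with probability at least $1-\delta$,
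\[
\max_{t\le n}\|\theta_t-\ts\|_\infty\le\|\theta_0-\ts\|_\infty+\sqrt{8\gamma\log\big(4d(n+2)/\delta\big)}.
\]
\end{proposition}

Now let the pairs be i.i.d. The matrix $\E XX^\top$ is the Laplacian of the comparison graph. Let $\lambda$ be its second smallest eigenvalue, and let $\widehat\theta_n$ be $\tb$ shifted so that its coordinates sum to zero.

\begin{corollary}\label{cor:elo}
Under Assumption~\ref{asm:model} with i.i.d.\ pairs, suppose that $\sum_i\ts_i=0$ and $\|\ts\|_\infty\le M$. Let $n\ge d\ge2$, $\delta\in(0,1/3)$ and $\gamma=1/(4\log(n/\delta))$. With probability at least $1-3\delta$, we have $\max_{t\le n}\|\theta_t\|_\infty\le2M+C$ and
\[
\cL(\tb)-\cL(\ts)\le C(1+M)^2\,\frac{d\log(n/\delta)}n,\qquad
\lambda\|\widehat\theta_n-\ts\|^2\le C(1+M)^3e^{2M}\,\frac{d\log(n/\delta)}{n}.
\]
\end{corollary}

Both statements are proved in Section~\ref{sec:prf_elo}. The prediction bound does not depend on the graph and is polynomial in $M$. For capped and averaged Elo, \cite[Theorem~2.5]{OZ24} gives a squared error of order $e^{4M}(\log d)^2/(\lambda^2n)$ when $n$, $1/\lambda$ and $1/\delta$ are polynomial in $d$. In that regime, our bound is smaller by a factor of order at least $(\log d)/(\lambda d)$, which is $d^2\log d$ on a path. The scaling $d/(\lambda n)$ is the one obtained for the offline constrained maximum likelihood estimator in~\cite{S16}.

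\section{Conclusion and Discussion}

In the logistic model, random rounding lets constant step-size SGD match its least-squares guarantee, up to a logarithm on the initial condition. The analysis uses no strong convexity. It relies on a Gaussian measure that is reversible for every feature separately.

The results have three limitations. The model must be well specified, and the features may not be chosen in response to past labels or iterates. Rounding adds noise and our universal constants are large, so we do not claim asymptotic efficiency with constant one. Finally, the guarantees of Section~\ref{sec:applis} concern the rounded rule and make no claim about classical Elo.

\appendix

\section{Preliminary lemmas}

When a feature $x$ is fixed, we drop it from $p,w,s,v,r$ and write $u^\star=\langle x,\ts\rangle$. The case $x=0$ is trivial throughout. Replacing $x$ by $-x$ leaves $P_x$ unchanged and flips the sign of $v$, so it suffices to check estimates for $v>0$.

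The excess risk is $\cL(\theta)-\cL(\ts)=\E_XD_X(v_X(\theta))$, where
\[
D_x(v)=\log(1-p_x+p_xe^v)-p_xv .
\]

\begin{lemma}\label{lem:loss}
Fix $x$ with $s\le1$. The function $D$ is convex and
\[
\frac{wv^2}{2+|v|}\le D(v)\le\frac{e^{|v|}wv^2}2\qquad\text{for all }v.
\]
Moreover, if $|v|\ge s/2$, then $w\le r(v)$ and $D(v)\le2|v|\,r(v)$.
\end{lemma}
\begin{proof}
We have $D(0)=D'(0)=0$ and $D''(v)=\sigma'(u^\star+v)$. Since $|(\log\sigma')'|\le1$, this lies between $we^{-|v|}$ and $we^{|v|}$. Integrating twice gives the upper bound, as well as $D(v)\ge w(e^{-|v|}+|v|-1)$. The lower bound follows because $(2+y)e^{-y}+y-2$ vanishes at $y=0$ and is nondecreasing.

The inequality $w\le r(v)$ is immediate from~\eqref{eq:inward}. For $v>0$, convexity gives $D(v)\le vD'(v)$. Finally, as $(\log\sigma)'\le1$,
\[
D'(v)=(1-p)\sigma(u^\star+v)-p\,\sigma(-u^\star-v)\le e^{s/2}r(v)\le2r(v).\qedhere
\]
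\end{proof}

\begin{lemma}\label{lem:lattice}
Let $0<s\le1$, $v_0\in\R$ and $v_j=v_0+js$ for $j\in\Z$.
\begin{enumerate}[label=\textup(\alph*\textup)]
\item We have $\big|\sum_j\psi(v_j)e^{-v_j^2/(2s)}\big|\le Ce^{-1/s}$.
\item If $\Proba(V=v_j)\propto e^{-v_j^2/(2s)}$, then $\Proba(\pm V>y)\le2e^{-y^2/(2s)}$ for $y\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the Poisson summation formula,
\begin{equation}\label{eq:poisson}
\Theta(v_0):=\sum_je^{-v_j^2/(2s)}=\sqrt{\frac{2\pi}s}\Big(1+2\sum_{k\ge1}e^{-2\pi^2k^2/s}\cos\frac{2\pi kv_0}s\Big).
\end{equation}
Hence $\big|\sum_jv_je^{-v_j^2/(2s)}\big|=s|\Theta'(v_0)|\le Cs^{-1/2}e^{-2\pi^2/s}\le Ce^{-1/s}$. If $|v_j|=4+y$ with $y>0$, then
\[
|v_j-\psi(v_j)|\,e^{-v_j^2/(2s)}\le y\,e^{-(8+4y)/s}\le e^{-8/s}e^{-3y/s}.
\]
These terms sum to at most $Ce^{-8/s}$, which proves (a). For (b), completing the square and using~\eqref{eq:poisson} gives $\E e^{\tau V}=e^{\tau^2s/2}\,\Theta(v_0-\tau s)/\Theta(v_0)\le2e^{\tau^2s/2}$ for all $\tau\in\R$. Chernoff's bound concludes.
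\end{proof}

\begin{lemma}\label{lem:change}
Let $h_0$ be the density of $\cN(0,\gamma I_d)$ with respect to $\pi_\gamma$. Then $\|h_0\|_{L^q(\pi_\gamma)}=e^{(q-1)B^2/(2\gamma)}$ for $q\ge1$. Every nonnegative function $Z$ of the trajectory satisfies
\[
\E Z\le e^{B^2/(2\gamma)}\big(\E_{\pi_\gamma}Z^2\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Under $\pi_\gamma$, the variable $\log h_0$ is Gaussian with mean $-B^2/(2\gamma)$ and variance $B^2/\gamma$, which gives the norm. Then apply the Cauchy--Schwarz inequality to $\E Z=\E_{\pi_\gamma}[h_0(\theta_0)Z]$.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:invariant}}\label{sec:prf_invariant}

Fix $x$ and $\theta$, and let $u=\langle x,\theta\rangle=u^\star+v$. Using $\sigma(-y)=e^{-y}\sigma(y)$ and $pe^{-u^\star}=1-p$ in~\eqref{eq:kernel}, we get
\begin{equation}\label{eq:balance}
P_x(\theta,\theta+\gamma x)=e^{-v-s/2}(1-p)\,\sigma(u+s/2)=e^{-v-s/2}\,P_x(\theta+\gamma x,\theta).
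\end{equation}
The density of $\pi_\gamma$ satisfies $\pi_\gamma(\theta+\gamma x)=e^{-v-s/2}\pi_\gamma(\theta)$. Translations preserve Lebesgue measure, so (a) follows.

For (b), condition on the features. Let $K=P_{X_1}\cdots P_{X_t}$ and $A=\{f>m_f+B+r\}$. The Gaussian isoperimetric inequality~\cite[Chapter~10]{BLM13} states that $\pi_\gamma(f>m_f+y)\le\Phi(-y/\sqrt\gamma)$ for $y\ge0$. By (a), the randomized test $\theta\mapsto K(\theta,A)$ therefore has level $\pi_\gamma(A)\le\Phi(-(B+r)/\sqrt\gamma)$ under $\cN(\ts,\gamma I_d)$. By the Neyman--Pearson lemma, its power against $\cN(0,\gamma I_d)$ is at most
\[
\Phi\big(\Phi^{-1}(\pi_\gamma(A))+B/\sqrt\gamma\big)\le\Phi(-r/\sqrt\gamma)\le\tfrac12e^{-r^2/(2\gamma)}.
\]
This power is the probability that $\theta_t\in A$.\qed

\subsection{Proof of Proposition~\ref{prop:bulk}}\label{sec:prf_bulk}

Let $\cE_x(f)=\int f\,(f-P_xf)\,d\pi_\gamma$, so that $\cE(f)=\E_X\cE_X(f)$ is the Dirichlet form of $P$.

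\paragraph{One feature.} We first show that, whenever $\int f^2d\pi_\gamma=1$ and $\|x\|\le R$,
\begin{equation}\label{eq:onefeature}
\Big|\int\psi(v_x)f^2\,d\pi_\gamma\Big|\le16\sqrt{\cE_x(f)/w_x}+C\varepsilon .
\end{equation}
Every point of $\R^d$ is uniquely of the form $\vartheta+j\gamma x$, with $j\in\Z$ and $\vartheta$ in the slab $\Omega=\{-s/2\le v<s/2\}$. For fixed $\vartheta$, let $m_j$, $f_j$ and $v_j=v_0+js$ be the values of the density of $\pi_\gamma$, of $f$ and of $v$ at this point. Then $m_j\propto e^{-v_j^2/(2s)}$. For $j\ne0$, put $j'=j-\sgn j$. We have $|v_j|\ge s/2$ and $m_j\le m_{j'}$. Reversibility and Lemma~\ref{lem:loss} give
\begin{equation}\label{eq:dirichlet}
\cE_x(f)=\int_\Omega\sum_{j\ne0}m_j\,r(v_j)(f_j-f_{j'})^2\,d\vartheta\ \ge\ w\int_\Omega\sum_{j\ne0}m_j(f_j-f_{j'})^2\,d\vartheta .
\end{equation}
For $j\ge1$, we have $m_{j+1}\le e^{-v_j}m_j$ and $0\le\psi(v_j)\le8(1-e^{-v_j})$. Thus $m_j\psi(v_j)\le8(m_j-m_{j+1})$, and so $\sum_{i\ge j}m_i\psi(v_i)\le8m_j$. The symmetric bound holds for $j\le-1$. Writing $f_i^2-f_0^2$ as a telescoping sum, we obtain
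\[
\Big|\sum_im_i\psi(v_i)f_i^2\Big|\le f_0^2\,\Big|\sum_im_i\psi(v_i)\Big|+8\sum_{j\ne0}m_j\,|f_j-f_{j'}|\,|f_j+f_{j'}|.
\]
By Lemma~\ref{lem:lattice}(a) and $v_0^2/(2s)\le1/8$, the first term is at most $C\varepsilon\,m_0f_0^2$. For the second, $m_j\le m_{j'}$ implies $\sum_{j\ne0}m_j(f_j+f_{j'})^2\le4\sum_jm_jf_j^2$. Integrating over $\Omega$, then using the Cauchy--Schwarz inequality and~\eqref{eq:dirichlet}, proves~\eqref{eq:onefeature}.

\paragraph{Averaging over features.} Let $V(\theta)=\E_X[w_Xg(X)\psi(v_X(\theta))]$, so that $nS_n(g)=\sum_{t<n}V(\theta_t)$. Since $w\le1/4$, we have $|V|\le2\|g\|_w$. By~\eqref{eq:onefeature} and $16ab\le a^2+64b^2$,
\begin{equation}\label{eq:variational}
\int Vf^2d\pi_\gamma-\cE(f)\le64\|g\|_w^2+C\varepsilon\|g\|_w\qquad\text{whenever }\int f^2d\pi_\gamma=1 .
\end{equation}
The operator $T=e^{V/2}Pe^{V/2}$ is self-adjoint on $L^2(\pi_\gamma)$ and preserves nonnegative functions. Its norm is thus the supremum of its Rayleigh quotient. Evaluating this quotient at $e^{-V/2}f$ and applying Jensen's inequality to the denominator, we find
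\[
\|T\|=\sup_{\int f^2d\pi_\gamma=1}\frac{1-\cE(f)}{\int e^{-V}f^2d\pi_\gamma}\le\sup_{\int f^2d\pi_\gamma=1}\exp\Big(\int Vf^2d\pi_\gamma-\cE(f)\Big).
\]
By the Markov property,
\[
\E_{\pi_\gamma}e^{nS_n(g)}=\int e^{V/2}\,T^{n-1}\big(e^{V/2}\big)\,d\pi_\gamma\le\|T\|^{n-1}\int e^Vd\pi_\gamma .
\]
The function $V$ is odd in $\theta-\ts$, hence centered under $\pi_\gamma$. Hoeffding's lemma bounds the last integral by $e^{2\|g\|_w^2}$. Together with~\eqref{eq:variational}, this gives the claim.\qed

\subsection{Proof of Proposition~\ref{prop:excursions}}\label{sec:prf_excursions}

Theorem~\ref{thm:invariant}(b) applied to $\pm v_x/R$ shows that, for $y\ge0$,
\[
\Proba\big(J_x(\theta_t)>y\big)\le e^{-(1+y)^2/(2\gamma R^2)}\le\varepsilon e^{-y}.
\]
Integrating gives $\E G_n\le3\varepsilon$. For $F_n$, we work in $L^q(\pi_\gamma)$ with $q=1+\alpha$ and $\alpha=1/\Lambda\in(0,1]$.

\paragraph{A weighted contraction.} We claim that, for $\|x\|\le R$ and $h\ge0$,
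\begin{equation}\label{eq:schur}
\int(P_xh)^q\,d\pi_\gamma\le(1+3\varepsilon)^\alpha\int e^{-\alpha W_x/32}\,h^q\,d\pi_\gamma .
\end{equation}
The argument is a Schur test. For $y\ge0$, define
\[
\beta(y)=\begin{cases}e^{(y-4)/(2s)}&\text{if }y\le4,\\ e^{(y-4)/2}&\text{if }y>4.\end{cases}
\]
This function is increasing, and $\beta(y+2s)\le e\beta(y)$ because $s\le1$. Set $k(\theta,\theta')=1+\beta(|v(\theta)|)$ if $v(\theta)\ne0$ and $\theta'=\theta-\gamma\sgn(v(\theta))\,x$, and $k(\theta,\theta')=1$ otherwise. Let
\[
Z(\theta')=\sum_\theta P_x(\theta',\theta)\,k(\theta,\theta'),
\]
where the sum runs over the three atoms of $P_x(\theta',\cdot)$. H\"older's inequality gives
\[
\big(P_xh(\theta')\big)^q\le Z(\theta')^\alpha\sum_\theta P_x(\theta',\theta)\,k(\theta,\theta')^{-\alpha}h(\theta)^q .
\]
Integrating in $\theta'$ and using reversibility, we get $\int(P_xh)^qd\pi_\gamma\le\int Ah^q\,d\pi_\gamma$, where
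\[
A(\theta)=\sum_{\theta'}P_x(\theta,\theta')\,Z(\theta')^\alpha\,k(\theta,\theta')^{-\alpha}.
\]
It remains to bound $A(\theta)$ according to the value of $v=v(\theta)$.

Suppose that $|v|\le3$. All points within two moves of $\theta$ have error at most $3+2s$ in absolute value. Hence $Z(\theta')\le1+e\beta(3)\le1+3\varepsilon$ for each atom $\theta'$ of $P_x(\theta,\cdot)$. As $k\ge1$, we get $A(\theta)\le(1+3\varepsilon)^\alpha$. This suffices, since $W_x(\theta)=0$.

Suppose now that $v>3$, the case $v<-3$ being symmetric. Each atom $\theta'$ of $P_x(\theta,\cdot)$ has $v(\theta')\ge v-s>2$. So the only term of $Z(\theta')$ with $k\ne1$ is the one for $\theta'+\gamma x$. Its probability is at most
\[
p\,\sigma(-u^\star-v+s/2)=e^{s/2-v}r(v),
\]
and its weight is at most $1+\beta(v+2s)$. Therefore $Z(\theta')\le1+e^{3/2-v}\beta(v)r(v)$. On the other hand,
\[
\sum_{\theta'}P_x(\theta,\theta')\,k(\theta,\theta')^{-\alpha}=1-r(v)\big(1-(1+\beta(v))^{-\alpha}\big).
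\]
Since $1-e^{-y}\ge(y\wedge1)/2$ for $y\ge0$, it follows that
\[
\log A(\theta)\le\alpha\,r(v)\Big(e^{3/2-v}\beta(v)-\frac b2\Big),\qquad\text{where }b=\Lambda\wedge\log(1+\beta(v)).
\]
If $3<v\le4$, then $\beta(v)\le1$ and $b\ge\beta(v)\log2$. The bracket is negative because $e^{-3/2}<(\log2)/2$. If $v>4$, then $\log(1+\beta(v))\ge v/8$, so $b\ge1/2$. Moreover, $e^{3/2-v}\beta(v)\le e^{-5/2}<1/8\le b/4$. The bracket is then at most $-b/4\le-(v\wedge\Lambda)/32$. This proves~\eqref{eq:schur}.

\paragraph{Iteration.} Let $\tau=\alpha/64$ and $Th=\E_X\big[P_X(e^{\tau W_X}h)\big]$. Since $q\le2$, inequality~\eqref{eq:schur} and Minkowski's inequality give $\|Th\|_{L^q}\le e^{3\alpha\varepsilon}\|h\|_{L^q}$. By reversibility, $P_x$ also describes the evolution of densities with respect to $\pi_\gamma$. Writing $\Sigma_n=\sum_{t=1}^nW_{X_t}(\theta_{t-1})$ and using Lemma~\ref{lem:change}, we obtain
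\[
\E e^{\tau\Sigma_n}=\int T^nh_0\,d\pi_\gamma\le\|T^nh_0\|_{L^q}\le\exp\Big(\alpha\Big(\frac{B^2}{2\gamma}+3n\varepsilon\Big)\Big).
\]
Next, $0\le\tau W_x\le1$ implies $\E_Xe^{-\tau W_X(\theta)}\le\exp(-\frac\tau2\E_XW_X(\theta))$. Conditioning successively gives $\E\exp(\tau nF_n/2-\tau\Sigma_n)\le1$. By the Cauchy--Schwarz inequality, $\E e^{\tau nF_n/4}\le(\E e^{\tau\Sigma_n})^{1/2}$, which yields the stated bound.\qed

\subsection{Proof of Theorem~\ref{thm:risk}}\label{sec:prf_risk}

Let $z=\tb-\ts$. For $a\in\R^d$, let $\ell_a$ denote the function $x\mapsto\langle x,a\rangle$. Since $\ell_z(x)$ is the average of the $v_x(\theta_t)$, we have
\begin{equation}\label{eq:split}
\langle g,\ell_z\rangle_w=S_n(g)+\langle g,\Delta\rangle_w,\qquad\text{where }\Delta(x)=\frac1n\sum_{t<n}\big(v_x(\theta_t)-\psi(v_x(\theta_t))\big).
\end{equation}
For $|v|>4$, we have $w\le r(v)\le1$ and $|v|=(|v|\wedge\Lambda)+(|v|-\Lambda)_+$. Thus, at every $\theta$,
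\begin{equation}\label{eq:far}
w|v|\ind{|v|>4}\le r(v)|v|\ind{|v|>4}\le W_x+J_x,\qquad wv^2\ind{|v|>4}\le2\Lambda W_x+2J_x^2 .
\end{equation}
As $|v-\psi(v)|\le|v|\ind{|v|>4}$, it follows that
\begin{equation}\label{eq:remainder}
\E_X\big[w_X|\Delta(X)|\big]\le F_n+G_n,\qquad\|\Delta\|_w^2\le2\Lambda F_n+2G_n .
\end{equation}

\paragraph{Reduction to a Huber loss.} Let $N=\E_X\big[w_X(\ell_z(X)^2\wedge|\ell_z(X)|)\big]$. If $|\ell_z(x)|\le1$, Lemma~\ref{lem:loss} gives $D_x(\ell_z(x))\le2w_x\ell_z(x)^2$. Otherwise, convexity, Lemma~\ref{lem:loss} and~\eqref{eq:far} give
\[
D_x(\ell_z(x))\le\frac1n\sum_{t<n}D_x(v_x(\theta_t))\le8e^4w_x|\ell_z(x)|+\frac2n\sum_{t<n}(W_x+J_x)(\theta_t).
\]
Consequently,
\begin{equation}\label{eq:huber}
\cL(\tb)-\cL(\ts)\le C(N+F_n+G_n).
\end{equation}

\paragraph{Reduction to finite families of test functions.} Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $H$ with eigenvalue larger than $1/(\gamma n)$. Its rank $m$ is at most $d_n$. Put
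\[
Q=\|\ell_{z-\Pi z}\|_w^2=z^\top(I_d-\Pi)Hz .
\]
For $k\ge1$, call $g$ \emph{$k$-admissible} if $|g|\le1$ and $\|g\|_w^2\le2^k/n$. The set
\[
K_k=\big\{\Pi\,\E_X[w_Xg(X)X]:\ g\text{ is $k$-admissible}\big\}
\]
is bounded, convex and symmetric, of dimension at most $m$. Take a maximal family of points $a\in K_k$ for which the sets $a+K_k/4$ are disjoint. Comparing volumes in the span of $K_k$ shows that it has at most $5^m$ elements. By maximality, the sets $a+K_k/2$ cover $K_k$. We thus have a deterministic family $\cG_k$ of at most $5^m$ $k$-admissible functions such that, whatever the value of $z$,
\begin{equation}\label{eq:net}
\sup_{g\ k\text{-admissible}}\langle g,\ell_{\Pi z}\rangle_w\le2\max_{g\in\cG_k}\langle g,\ell_{\Pi z}\rangle_w .
\end{equation}
Define
\[
U=\sup_{k\ge1}\ \max_{g\in\cG_k}\ \big(nS_n(g)-2^{k-3}\big)_+ .
\]

Suppose that $N>1/n$, and choose $k\ge1$ with $2^{k-1}<nN\le2^k$. Let $g_z$ be $\ell_z$ clipped to $[-1,1]$. Then $\|g_z\|_w^2\le N=\langle g_z,\ell_z\rangle_w$, so $g_z$ is $k$-admissible. Every $k$-admissible $g$ satisfies $|\langle g,\ell_{z-\Pi z}\rangle_w|\le\sqrt{2NQ}$. Using~\eqref{eq:net}, then~\eqref{eq:split} and~\eqref{eq:remainder}, we find
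\begin{align*}
N&\le2\max_{g\in\cG_k}\langle g,\ell_z\rangle_w+3\sqrt{2NQ}\\
&\le\frac{2U+2^{k-2}}n+2(F_n+G_n)+\frac N4+18Q .
\end{align*}
Since $2^{k-2}/n<N/2$, we conclude that, in all cases,
\begin{equation}\label{eq:Nbound}
N\le\frac{1+8U}n+8(F_n+G_n)+72Q .
\end{equation}

\paragraph{Exponential moments.} Let $\tau=2^{-10}$ and $g\in\cG_k$. Applying Proposition~\ref{prop:bulk} to $\tau g$, and noting that $\|g\|_w\le1$, gives
\[
\E_{\pi_\gamma}\exp\big(\tau(nS_n(g)-2^{k-3})\big)\le\exp\big(-\tau2^{k-4}+Cn\varepsilon\big).
\]
Summing over $g$ and $k$ yields $\E_{\pi_\gamma}e^{\tau U}\le C\,5^me^{Cn\varepsilon}$. Next, $e^{nQ/4}$ is a convex function of $z$, and each $\theta_t-\ts$ has law $\cN(0,\gamma I_d)$ at stationarity. By Jensen's inequality,
\[
\E_{\pi_\gamma}e^{nQ/4}\le\prod_{i:\,\gamma n\lambda_i\le1}\Big(1-\frac{\gamma n\lambda_i}2\Big)^{-1/2}\le e^{d_n/2}.
\]
Lemma~\ref{lem:change} transfers both bounds to the actual initialization:
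\[
\max\big(\log\E e^{\tau U/2},\ \log\E e^{nQ/8}\big)\le C\big(1+d_n+B^2/\gamma+n\varepsilon\big).
\]
Now insert~\eqref{eq:Nbound} into~\eqref{eq:huber}. The last display, Proposition~\ref{prop:excursions} and Jensen's inequality bound the means of $U$, $Q$, $F_n$ and $G_n$, which gives the first claim. For the second, apply Markov's inequality at level $\delta/4$ to each of $e^{\tau U/2}$, $e^{nQ/8}$, $e^{nF_n/(256\Lambda)}$ and $G_n$.\qed

\subsection{Proof of Theorem~\ref{thm:direction}}\label{sec:prf_direction}

By homogeneity, assume that $a^\top H^+a=1$. Let $g=\ell_{H^+a}$, so that $\|g\|_w=1$ and $\langle g,\ell_z\rangle_w=\langle a,z\rangle$. By~\eqref{eq:split} and~\eqref{eq:remainder},
\[
\langle a,z\rangle^2\le2S_n(g)^2+4\Lambda F_n+4G_n .
\]
Proposition~\ref{prop:bulk} and Lemma~\ref{lem:change} show that, for every $\tau\in\R$,
\[
\log\E e^{\tau nS_n(g)/2}\le\frac{B^2}{2\gamma}+32n\tau^2+Cn\varepsilon|\tau| .
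\]
By Chernoff's bound, $S_n(g)^2\le C(B^2/\gamma+\log(2/\delta))/n+C\varepsilon^2$ with probability at least $1-\delta/3$. By Proposition~\ref{prop:excursions}, each of the inequalities
\[
F_n\le C\,\frac{B^2/\gamma+\Lambda\log(2/\delta)}n+C\varepsilon,\qquad G_n\le\frac{9\varepsilon}\delta
\]
also holds with probability at least $1-\delta/3$. A union bound finishes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{sec:prf_lower}

Here~\eqref{eq:sgd} reads $\theta_t=\theta_{t-1}-\gamma a\,\sigma(a\theta_{t-1})+\gamma a\ind{Y_t=1}$. By Jensen's inequality and Lemma~\ref{lem:loss}, it is enough to choose $a$ such that $a\,|\E\tb-1|\ge c\,n^{-1/3}$. We take $\gamma_0\le1/2$ small enough for the estimates below.

\paragraph{The case $\gamma\le n^{-1/3}$.} Take $a^2=1\wedge(\gamma n)^{-1}\ge n^{-2/3}$. The same recursion driven by fair labels is symmetric, hence centered. We can couple the two label sequences so that they differ with probability $\sigma(a)-1/2\le a/4$ at each step. The map $\theta\mapsto\theta-\gamma a\sigma(a\theta)$ is $1$-Lipschitz, so $|\E\theta_t|\le t\gamma a^2/4\le1/4$ for $t\le n$. Thus $a\,|\E\tb-1|\ge3a/4$.

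\paragraph{The case $\gamma>n^{-1/3}$.} Take $a=1$. Let $z_t=\theta_t-1$, $w=\sigma'(1)$ and $\phi(z)=\sigma(1+z)-\sigma(1)$. Then $c(z^2\wedge|z|)\le z\phi(z)\le z^2/4$. Given $z_{t-1}=z$, the next increment is bounded by $\gamma$ and has mean $-\gamma\phi(z)$ and variance $\gamma^2w$. By Taylor's formula,
\[
\E[\cosh z_t\mid z_{t-1}=z]\le(1+\gamma^2)\cosh z-\gamma\phi(z)\sinh z\le(1-c\gamma)\cosh z+C\gamma .
\]
Hence $\sup_t\E z_t^4\le C$. Write $[f]=\frac1n\sum_{t<n}\E f(z_t)$. We telescope $\E z_t^k$ for $k=1,2,4$, divide by $\gamma n$ and use $1/(\gamma n)\le\gamma^2$. This gives
\[
\big|[\phi]\big|\le C\gamma^2,\qquad2[z\phi]\ge\gamma w-C\gamma^2,\qquad[z^3\phi]\le C\gamma[z^2]+C\gamma^2 .
\]
The second relation implies $[z^2]\ge c\gamma$. The third then implies $[z^4\wedge|z|^3]\le C\gamma[z^2]$. Since $|z|^3\le\sqrt\gamma z^2+(z^4\wedge|z|^3)/\sqrt\gamma$, we get $[|z|^3]\le C\sqrt\gamma\,[z^2]$. Finally, $|\phi(z)-wz-\sigma''(1)z^2/2|\le C|z|^3$ and $\sigma''(1)<0$, so that
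\[
w\,(\E\tb-1)=w[z]\ge\big(|\sigma''(1)|/2-C\sqrt\gamma\big)[z^2]-C\gamma^2\ge c\gamma\ge c\,n^{-1/3}.
\]
This completes the proof.\qed

\subsection{Proofs of Proposition~\ref{prop:cap} and Corollary~\ref{cor:elo}}\label{sec:prf_elo}

We use the basic coupling of attractive particle systems~\cite{L85}. Run two copies of~\eqref{eq:rounded} on the lattice $\theta_0+\gamma\Z^d$, with the same games, outcomes and variables $\xi_t$. We check that the coordinatewise order $\theta\le\theta'$ is preserved when $i$ beats $j$.
\begin{itemize}
\item It could fail at $i$ only if $\theta_i=\theta'_i$ and $\theta$ alone moves. But then $\theta'_j-\theta'_i\ge\theta_j-\theta_i$, so $\theta'$ moves whenever $\theta$ does.
\item It could fail at $j$ only if $\theta_j=\theta'_j$ and $\theta'$ alone moves. But then $\theta_j-\theta_i\ge\theta'_j-\theta'_i$, so $\theta$ moves whenever $\theta'$ does.
\end{itemize}

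Let $b=\|\theta_0-\ts\|_\infty$ and $y=\sqrt{2\gamma\log(4d(n+2)/\delta)}$. Independently of everything else, draw $\theta'_0$ from the lattice with probabilities proportional to
\[
\exp\big(-\|\theta-\ts-(b+y)\mathbf 1\|^2/(2\gamma)\big).
\]
Every feature is orthogonal to $\mathbf 1=(1,\dots,1)$, so~\eqref{eq:balance} shows that this product law is invariant under every game. By Lemma~\ref{lem:lattice}(b) with $s=\gamma$ and a union bound, we have $\theta'_0\ge\ts+b\mathbf 1\ge\theta_0$ and $\theta'_t\le\ts+(b+2y)\mathbf 1$ for all $t\le n$, except with probability at most $2d(n+2)e^{-y^2/(2\gamma)}=\delta/2$. On this event, $\theta_t\le\ts+(b+2y)\mathbf 1$ for all $t\le n$. The lower bound is symmetric, and Proposition~\ref{prop:cap} follows.

For Corollary~\ref{cor:elo}, note that $\|\theta_0\|_\infty\le\sqrt{2\gamma\log(2d/\delta)}\le C$ with probability at least $1-\delta$. Apply Proposition~\ref{prop:cap} conditionally on $\theta_0$ and the pairs. With probability at least $1-2\delta$, we get $\max_{t\le n}\|\theta_t-\ts\|_\infty\le M+C$, which gives the first claim. The risk bound is Corollary~\ref{cor:rate}(b) with $R^2=2$ and $B^2\le dM^2$. On the intersection of these events, $|v_x(\tb)|\le2M+C$ for every pair $x$. Since $w_x\ge e^{-2M}/4$, Lemma~\ref{lem:loss} yields
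\[
\lambda\|\widehat\theta_n-\ts\|^2\le\E_X\big[v_X(\tb)^2\big]\le C(1+M)e^{2M}\big(\cL(\tb)-\cL(\ts)\big),
\]
which gives the last claim.\qed

\end{document}
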